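# A Square-Root Law for the Exploration Horizon of ABC-LMPC on the Weakly Actuated Pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABC-LMPC enlarges its domain through excursions that leave the safe set and robustly return within a fixed horizon. We ask how long this horizon must be when the actuator is weak. Consider the frictionless pendulum under the semi-implicit Euler rule with a small fixed time step, torque bound $\varepsilon$, and input noise at most $\varepsilon/8$. Assume exact safe sets, no state constraints, and a small goal set around the hanging position. We prove that recording suitably chosen excursions of length $O(\varepsilon^{-1/2})$ brings a state with upright orientation into the safe set. The exponent is sharp: for each $\eta>0$ there are arbitrarily small $\varepsilon$ at which every run with horizons at most $\varepsilon^{-1/2+\eta}$ fails, whatever its costs and number of iterations. In comparison, MPC without learning needs a horizon of at least $\varepsilon^{-1+o(1)}$, while horizon $4$ suffices for the exactly sampled pendulum.

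## 1 Introduction

Learning model predictive control (LMPC) uses previously visited states as a terminal set, which lets a short-horizon planner complete a long task [2, 3]. ABC-LMPC, due to Thananjeyan et al. [1], also generates its own start states. It finds them on excursions of length $H'$ that begin in the safe set and end there for every disturbance. In its final experiment, this procedure raises a pendulum from the hanging position without demonstrations.

The theory in [1] shows that the controller domain never shrinks, but it does not say whether the domain grows. One might expect iterations to compensate for any lack of horizon, since each excursion can add a little energy. We show that this is correct for a model that conserves energy exactly, and false for the Euler model on which the benchmark is based. For that model, iteration reduces the required horizon to about its square root, and the exponent cannot be improved.

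Throughout, we study systems with one degree of freedom, exact safe sets, no state constraints, and input noise that is a small fraction of the input bound $\varepsilon$. Our contributions are (1) a connection lemma for uniformly twisting area-preserving maps, which joins neighboring periodic orbits in $O(\varepsilon^{-1/2})$ steps, (2) a sequence of excursions of that length which swings up the Euler pendulum, (3) a lower bound with the same exponent along a sequence $\varepsilon\to0$, valid for every exploration rule started from a small goal set, and (4) a constant horizon bound for the exactly sampled pendulum. The upper bounds construct good excursions. They do not assert that the distance cost used in [1] finds them.

## 2 Related Work

**Model Predictive Control:** The domain enlargement methods of [3, 4] initialize the system at extreme points of the feasible set, without requiring that these points be reachable. Safety filters also enlarge their terminal sets from data [5, 6]. Prajapat et al. [7] guarantee exploration of unknown constraints within a reachable and returnable set defined by a given horizon. We know of no earlier sharp bound on the horizon that such an expansion needs for a nonlinear system.

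**Control of Conservative Systems:** Energy pumping is the classical approach to swing-up [8]. Vaidya and Mezić [9] characterize controllability of integrable twist maps under bounded perturbations. Mather [10] constructs orbits connecting action-minimizing sets within a region of instability, and Mandorino [11] constructs connections by switching between systems. We need a bound on the connection time that is uniform over the orbits, whether or not invariant curves separate them.

**Resonances:** Our construction is motivated by Chirikov's resonance overlap heuristic [12]. Penalizing distance to a periodic orbit and cutting out nearly closed loops are ideas from ergodic optimization [13]. Resonant islands near invariant curves are classical, and [14] gives a quantitative treatment. We show that such an island stops short excursions.

## 3 Problem Statement

We consider systems
$$\theta_{t+1}=\Phi(\theta_{t-1},\theta_t)+u_t+w_t \tag{1}$$
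with $\Phi(a+2\pi,b+2\pi)=\Phi(a,b)+2\pi$. The state is $x_t=(\theta_{t-1},\theta_t)$, taken modulo $(2\pi,2\pi)$. The *drift* is $f(a,b)=(b,\Phi(a,b))$. There are no state constraints.

**Assumption 1. Weak Actuation:** $\Phi$ is $L$-Lipschitz in the maximum norm, $|u_t|\le\varepsilon$, and $w_t$ has support $[-\sigma,\sigma]$ with $0\le\sigma\le\varepsilon/(2L)$.

**Assumption 2. Goal Set:** The goal set $\mathcal G$, which may depend on $\varepsilon$, is robust control invariant. No demonstrations are given.

Both assumptions are in force throughout. A trajectory of (1) is *admissible* if its inputs and disturbances obey these bounds. The *tube* of a policy is the set of all states it can reach from its start state.

**Definition 1. Run:** The safe set starts as $\mathcal G$ and grows through phases of two kinds, each of which adds its tube.

- An *excursion* starts at a state of the safe set and applies $H'$ feedback policies that return to the safe set for every disturbance.
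- A *task phase* starts at a feasible, previously visited state and runs MPC with horizon $H$, using the safe set as a robust terminal constraint.

The safe set remains robust control invariant. Recording the tubes of excursions follows [1, Appendix A.4]. In the main text of [1], excursions only supply start states. Our upper bounds use recording. If $\sigma=0$ and $H\ge H'$, one can instead use each state of an excursion as a start state, at the cost of more phases.

Our lower bound covers both variants. Let $\mathcal V^j$ be the union of $\mathcal G$ and the first $j$ tubes, and let $\bar H=\max(H,H')$. We use only two properties, which follow from the construction and from recursive feasibility:

- **(P1)** Each state of $\mathcal V^j$ lies on an infinite admissible trajectory that starts in $\mathcal G$ and stays in $\mathcal V^j$.
- **(P2)** From each state of $\mathcal V^j$, some admissible trajectory enters $\mathcal V^{j-1}$ within $\bar H$ steps.

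## 4 Preliminaries

### 4.1 Twist Maps

Here angles are measured in turns, $s=\theta/2\pi$.

**Definition 2. Generating Function:** A generating function is a $C^2$ function $h:\mathbb R^2\to\mathbb R$ with
$$h(s+1,s'+1)=h(s,s'),\qquad 0<\beta_0\le-\partial_{12}h\le\beta .$$
A sequence $(s_t)$ is a *$\delta$-solution* if, at all interior times,
$$|\partial_2h(s_{t-1},s_t)+\partial_1h(s_t,s_{t+1})|\le\delta .$$

The $0$-solutions are the orbits of the twist map $(s,-\partial_1h)\mapsto(s',\partial_2h)$. Integrating $\partial_{12}h$ shows that $h$ grows quadratically in $|s'-s|$, and that
$$h(a,b')+h(a',b)-h(a,b)-h(a',b')=\lambda(a'-a)(b'-b)\quad\text{for some }\lambda\in[\beta_0,\beta]. \tag{2}$$

For a reduced fraction $p/q$, a *periodic minimizer* minimizes $\sum_{t=0}^{q-1}h(y_t,y_{t+1})$ subject to $y_{t+q}=y_t+p$. Its *translates* are the sequences $(y_{t+i}+j)_t$ with $i,j\in\mathbb Z$. We use two standard facts.

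- **(F1)** Periodic minimizers exist and are $0$-solutions. The distinct translates of one minimizer are strictly ordered. Two minimizers with different rotation numbers $p/q$ cross exactly once [15].
- **(F2)** For each periodic minimizer $z$ there are constants $c,c'$ and a continuous $1$-periodic function $g$ such that $\hat h(s,s')=h(s,s')-c(s'-s)-c'+g(s)-g(s')$ is nonnegative and vanishes on every step of $z$ [16, 17].

We write $y^k$ for the translate with $pi+qj=k$. Then $y^k<y^{k+1}$, and the sum of $y^k-y$ over any $q$ consecutive times is $k$.

Two fractions are *Farey neighbors of order $N$* if they are consecutive among the fractions with denominator at most $N$. In that case $|p'q-pq'|=1$ and $q+q'>N$.

### 4.2 Invariant Curves

Let $f$ be an analytic diffeomorphism preserving area and orientation. Let $\Gamma$ be an analytic invariant closed curve on which $f$ is analytically conjugate to a Diophantine rotation $\omega$.

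- **(F3)** For every $n$ there are analytic area-preserving coordinates $(s,I)$ near $\Gamma=\{I=0\}$ in which $f(s,I)=(s+\omega+P(I),I)+O(I^n)$, where $P$ is a polynomial with $P(0)=0$. This is the Birkhoff normal form [14, Eq. (1.11)].
- **(F4)** Suppose an elliptic fixed point has no resonance of order at most $4$ and a nonzero first Birkhoff coefficient. Then every neighborhood of it contains such a curve, surrounding the point and transverse to the rays from it [18].

We call $\Gamma$ a *KAM curve* if $P'(0)\ne0$.

## 5 Controller Design

### 5.1 Tracking

An *anchor* is a state $x$ whose box $x+[-\sigma,\sigma]^2$ lies in the current safe set. A *reference* is a noise-free trajectory $\bar x_0,\dots,\bar x_n$ of (1) with inputs at most $\varepsilon/2$. A *chain* is a sequence of states with $\|\zeta_{t+1}-f(\zeta_t)\|_\infty\le\varepsilon/(4+2L)$.

**Lemma 1. Tracking:** Let $n\le H'$.

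(a) If a reference of length $n$ joins two anchors, one excursion adds all its states to the safe set and makes $\bar x_2,\dots,\bar x_n$ anchors.

(b) Given a chain and a set of pairwise nonadjacent times, some reference agrees with the chain at those times. Hence, if a chain of length $n$ joins two anchors, any one $\zeta_k$ with $2\le k\le n-2$ can be made an anchor by one excursion.

### 5.2 Connecting Periodic Orbits

Fix a generating function and an integer $N\ge1$, and set $\delta=\beta/N^2$. We obtain references by minimizing the action plus an $\ell^1$ penalty of weight $\delta$. The subgradient of the penalty acts as the control input. The penalty also forces exact arrival after a short time.

**Lemma 2. Landing:** Let $y$ be a periodic minimizer of period $q$. Suppose $(\xi_t)_{t\ge0}$ minimizes
$$\sum_{t=0}^{T-1}h(\xi_t,\xi_{t+1})+\delta\sum_{t\ge1}|\xi_t-y_t|$$
with $\xi_0$ fixed and $\xi_t=y_t$ for $t\ge T$. Suppose the last time $D$ with $\xi_D\ne y_D$ satisfies $D\ge1$. Then $\xi-y$ has constant sign on $[0,D]$, and
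$$D\le1+3N\Big(\sum_{t=1}^{q}|\xi_t-y_t|\Big)^{1/2}.$$

**Lemma 3. Connection:** Let $y,z$ be periodic minimizers whose rotation numbers are Farey neighbors of order $N$. There is a $\delta$-solution that follows a translate of $y$, has at most $26N+1$ intermediate entries, and then follows a translate of $z$.

No hyperbolicity or closeness to an integrable map is assumed.

Join a connection from $y$ to $z$ and a connection from $z$ to $y$ by a stretch of $z$. If $z$ has period $q'$, some stretch of between $q'+1$ and $2q'$ entries has the correct phase. Keep four entries of $y$ at each end. The resulting *loop* is a $\delta$-solution with at most $54N+10\le64N$ entries that visits every state of $z$.

## 6 Properties of Start State Expansion

All proofs are in the Appendix.

**Theorem 1. Expansion for Twist Systems:** Suppose the free trajectories of (1) are the $0$-solutions of a generating function $h$. Suppose $\mathcal G$ contains the box around an equilibrium that minimizes $h(s,s)$. Let
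$$N=\Big\lceil\sqrt{4\pi\beta/(\beta_0\varepsilon)}\,\Big\rceil,\qquad H'\ge64N .$$
For every integer $M\ge1$, some run with at most $2MN^2$ excursions has a safe set containing a periodic orbit of each rotation number $p/q\in[-M,M]$ with $q\le N$.

The horizon does not depend on $M$, so the safe set can reach arbitrarily high speeds. The next result shows where shorter horizons fail.

**Theorem 2. Trapping:** Let the drift be an analytic diffeomorphism preserving area and orientation, with countably many periodic points and a KAM curve $\Gamma$. Suppose the goal sets lie in a fixed compact set strictly on one side of $\Gamma$. For every $\eta>0$ there is a sequence $\varepsilon_i\to0$ with the following property. At $\varepsilon=\varepsilon_i$, in every run with $\bar H\le\varepsilon^{-1/2+\eta}$, all the sets $\mathcal V^j$ lie strictly on that side of $\Gamma$.

The condition on periodic points cannot be dropped.

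**Proposition 1. Conserved Energy:** Let $f$ be invertible and preserve a continuous function $E$. Suppose the sets $\{E\le e\}$, $e_0\le e\le e_1$, are compact and vary continuously in the Hausdorff metric. Suppose also that all states of $\{E\le e_0\}$ are anchors. Then for every $\varepsilon>0$ and $H'\ge4$, any state of $\{E\le e_1\}$ can be added to the safe set by finitely many excursions.

## 7 Inverted Pendulum Swing-Up Task

Measure $\theta$ from the hanging position. The semi-implicit Euler rule gives
$$\Phi(a,b)=2b-a-K\sin b,\qquad 0<K<1, \tag{3}$$
and we may take $L=4$. The OpenAI Gym pendulum [19], which [1] adapts, has this drift with $K=3/80$ when its speed limit is removed.

A run *swings up* if its safe set comes to contain a state with $\theta_t=\pi$ modulo $2\pi$. As in the goal sets of [1], this condition concerns the orientation only. Let $H^*(\varepsilon)$ be the least $\bar H$ for which some run swings up.

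**Theorem 3. Square-Root Law:** Fix $K\in(0,1)$ in (3). There is $r_1>0$ with the following property. Suppose that, for all small $\varepsilon$, the goal set lies in the ball of radius $r_1$ about the origin and contains the ball of a fixed radius $r_0>0$. Then:

(a) There is $C$ such that, for all small $\varepsilon$ and $H'\ge C\varepsilon^{-1/2}$, some run swings up after $O(\varepsilon^{-3/2})$ excursions.

(b) For each $\eta>0$, there are arbitrarily small $\varepsilon$ with $H^*(\varepsilon)>\varepsilon^{-1/2+\eta}$. Consequently
$$\limsup_{\varepsilon\to0}\frac{\log H^*(\varepsilon)}{\log(1/\varepsilon)}=\frac12 .$$

(c) Every admissible trajectory from a state with upright orientation to $\mathcal G$ takes at least $\varepsilon^{-1+o(1)}$ steps.

Part (c) bounds the horizon of MPC with the fixed terminal set $\mathcal G$. Goal sets meeting the hypotheses exist. Take the union of the boxes around the points of a small invariant disc from (F4). The feedback in the proof of Lemma 1 keeps this set invariant.

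For the *exactly sampled* pendulum, $\Phi(a,b)=\theta(2)$, where $\ddot\theta=-K\sin\theta$, $\theta(0)=a$ and $\theta(1)=b$. This $\Phi$ is well defined and Lipschitz for $K<1$. The energy has no local minimum besides the hanging state, so its sublevel sets vary continuously. If $\mathcal G$ contains the box around that state, Proposition 1 gives $H^*(\varepsilon)\le4$ for every $\varepsilon$.

## 8 Discussion and Future Work

The horizon needed for start state expansion can differ sharply between two models of the same pendulum. The values of $\varepsilon$ in Theorem 2 are set by high-order resonances and may be extremely small, so the theorem predicts no failure at the torque used in [1]. We do not know whether the lower bound holds for all small $\varepsilon$. Other open questions are the exponent for several degrees of freedom, and whether a simple exploration cost attains the upper bound.

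## References

1. B. Thananjeyan, A. Balakrishna, U. Rosolia, J. E. Gonzalez, A. Ames, K. Goldberg. ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions. arXiv:2003.01410.
2. U. Rosolia, F. Borrelli. Learning model predictive control for iterative tasks. arXiv:1609.01387.
3. U. Rosolia, F. Borrelli. Sample-based learning model predictive control for linear uncertain systems. arXiv:1904.06432.
4. U. Rosolia, Y. Lian, E. Maddalena, G. Ferrari-Trecate, C. Jones. On the optimality and convergence properties of the iterative learning model predictive controller. arXiv:2010.15153.
5. K. Wabersich, M. Zeilinger. Linear model predictive safety certification for learning-based control. arXiv:1803.08552.
6. B. Frauenknecht, L. Kesper, D. Mayfrank, H. Hose, S. Trimpe. Uncertainty-aware predictive safety filters for probabilistic neural network dynamics. arXiv:2604.26836.
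7. M. Prajapat, J. Köhler, M. Turchetta, A. Krause, M. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562.
8. K. Åström, K. Furuta. Swinging up a pendulum by energy control. *Automatica* 36, 2000.
9. U. Vaidya, I. Mezić. Controllability for a class of area-preserving twist maps. *Physica D* 189, 2004.
10. J. Mather. Variational construction of orbits of twist diffeomorphisms. *J. Amer. Math. Soc.* 4, 1991.
11. V. Mandorino. Connecting orbits for families of Tonelli Hamiltonians. arXiv:1107.4678.
12. B. Chirikov. A universal instability of many-dimensional oscillator systems. *Phys. Rep.* 52, 1979.
13. G. Contreras. Ground states are generically a periodic orbit. *Invent. Math.* 205, 2016.
14. R. Krikorian. On the divergence of Birkhoff normal forms. arXiv:1906.01096.
15. V. Bangert. Mather sets for twist maps and geodesics on tori. *Dynamics Reported* 1, 1988.
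16. J. Mather, G. Forni. Action minimizing orbits in Hamiltonian systems. *Lecture Notes in Math.* 1589, 1994.
17. M. Zavidovique. Discrete and continuous weak KAM theory: an introduction through examples and its applications to twist maps. Preprint, 2023.
18. C. Siegel, J. Moser. *Lectures on Celestial Mechanics*, §§32–34. Springer, 1971.
19. G. Brockman et al. OpenAI Gym. arXiv:1606.01540.

## A Appendix

### A.1 Proofs for the Controller Design

**Proof of Lemma 1.** (a) Start at $\bar x_0$ and apply $u_t=\bar\theta_{t+1}-\Phi(x_t)$. Then $\theta_{t+1}=\bar\theta_{t+1}+w_t$, so $|u_t|\le\varepsilon/2+L\sigma\le\varepsilon$. The reachable set at time $t$ contains $\bar x_t$ and lies in its box. For $t\ge2$ it is the whole box. After time $n$, use a policy that keeps the safe set invariant.

(b) Write $\zeta_t=(a_t,b_t)$. Any choice $\bar\theta_t\in\{b_t,a_{t+1}\}$ requires inputs at most $(2+L)\varepsilon/(4+2L)=\varepsilon/2$. The choices forced at nonadjacent times do not conflict. ∎

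**Proof of Lemma 2.** Put
$$e_t=\xi_t-y_t,\qquad d_t=e_t-e_{t+q},\qquad m_t=\sum_{i=0}^{q-1}|e_{t+i}| .$$
Fix $t\ge0$ and delete one period: let $\xi'_i=\xi_i$ for $i\le t$, and $\xi'_i=\xi_{i+q}-p$ for $i>t$. This sequence is feasible, and its penalty is lower by $\delta m_{t+1}$.

Over a long common time window, $\xi'$ contains one more period of $y$ than $\xi$ does. The action of that period is at most the action of $(\xi_{t+1},\dots,\xi_{t+q},\xi_{t+1}+p)$. The action therefore increases by at most the left side of (2), with
$$(a,b)=(\xi_t,\xi_{t+1}),\qquad(a',b')=(\xi_{t+q}-p,\ \xi_{t+q+1}-p).$$
Optimality gives
$$d_td_{t+1}\ge m_{t+1}/N^2\qquad\text{whenever }m_{t+1}>0. \tag{4}$$

Say $e_D>0$, the other sign being symmetric. Then $d_D=m_D=e_D$. Suppose $d_i>0$ for $t<i\le D$. Then $e_i=\sum_{k\ge0}d_{i+kq}>0$ for these $i$, so (4) gives $d_t>0$. By induction, $d_t$ and $e_t$ are positive on $[0,D]$, and $m_t-m_{t+1}=d_t$.

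By (4), $m_{D-1}\ge d_{D-1}\ge N^{-2}$. For $2\le t\le D-1$, the arithmetic-geometric mean inequality and $m_{t-1}\ge m_t\ge N^{-2}$ give
$$m_{t-2}=m_t+d_{t-2}+d_{t-1}\ge m_t+\frac{2\sqrt{m_t}}N\ge\Big(\sqrt{m_t}+\frac2{3N}\Big)^2 .$$
Induction from $k=1,2$ yields $\sqrt{m_{D-k}}\ge k/(3N)$ for $0\le k\le D$. Take $k=D-1$. ∎

**Proof of Lemma 3.** Let the rotation numbers of $y$ and $z$ be $p/q$ and $p'/q'$. Time reversal and the reflection $s\mapsto-s$ preserve the class of generating functions and the constants $\beta_0,\beta$. So we may assume $q\le q'$ and $p'q-pq'=1$. In particular $q'>N/2$.

Take $\hat h$ from (F2) for $z$, and let $T=30N$. Minimize
$$\sum_{t\ge-T}\hat h(\xi_t,\xi_{t+1})+\delta\sum_{t<0}|\xi_t-y_t|+\delta\sum_{t>0}|\xi_t-z^k_t| \tag{5}$$
jointly over $k\in\mathbb Z$ and sequences equal to $y$ for $t\le-T$ and to $z^k$ for $t\ge T$. A minimizer exists by the growth of $\hat h$.

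For fixed $k$, the terms of $\hat h-h$ telescope. Hence the $\delta$-solution inequality holds for $|t|<T$, and Lemma 2 applies on each side of time $0$. Let $D'$ be the last time $t\ge0$ with $\xi_t\ne z^k_t$, and let $-D$ be the first time $t\le0$ with $\xi_t\ne y_t$. Set either to $0$ if there is no such time. It suffices to prove $D'\le4N$ and $D\le22N$, since $\xi$ then solves the free equation for $|t|\ge T$.

We use the following observation. Suppose $\xi$ crosses a translate $z^l$, in the sense that $(\xi_t-z^l_t)(\xi_{t+1}-z^l_{t+1})\le0$. By (2) and (F2),
$$\hat h(\xi_t,z^l_{t+1})+\hat h(z^l_t,\xi_{t+1})\le\hat h(\xi_t,\xi_{t+1}).$$
Both terms on the left are nonnegative, and following $z^l$ costs nothing. So replacing $\xi$ by $z^l$ between two crossings, or from one crossing onward, does not increase the first sum in (5).

*The bound on $D'$.* Let $D'\ge1$. By Lemma 2 we may suppose $\xi\le z^k$ for $t\ge0$, the other sign being symmetric. Suppose $\xi_t<z^{k-1}_t$ for some $t\ge1$. Let $[i,j]\subset[0,T)$ be the maximal interval containing $t$ on which this inequality holds.

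If $i\ge1$, replace $\xi$ by $z^{k-1}$ on $[i,j]$. If $i=0$, replace $\xi$ by $z^{k-1}$ after time $j$, and replace $k$ by $k-1$. In both cases the penalty strictly decreases, a contradiction. So $z^{k-1}\le\xi\le z^k$ for $t\ge1$. The sum in Lemma 2 is at most $1$, and $D'\le3N+1\le4N$.

*The bound on $D$.* Let $D\ge1$. By (F1), $z^l_t\ge y^m_t$ holds exactly for $t\ge t(l,m)$, for some integer $t(l,m)$. The identities $z^{l+1}_t=z^l_{t+q}-p$ and $y^{m-1}_t=y^m_{t+q'}-p'$ give
$$t(l,m)=t(0,0)-lq+mq'.$$
Put $R=\lceil(D+1+q)/q'\rceil$. By Lemma 2 there are two cases.

- If $\xi\ge y$ for $t\le0$, choose $l$ with $-D-1-q<t(l,0)\le-D-1$. Then $y\le z^l<y^R$ on $[-D-1,0]$.
- If $\xi\le y$ for $t\le0$, choose $l$ with $0<t(l,0)\le q$. Then $y^{-R}\le z^l<y$ on $[-D-1,0]$.

We claim that $\xi$ lies between $y$ and $z^l$ on $[-D,-1]$. Otherwise let $[i,j]\subset[-D,-1]$ be a maximal interval on which $\xi$ lies strictly beyond $z^l$. There is a crossing between $i-1$ and $i$, because $\xi_{-D-1}=y_{-D-1}$.

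If $j<-1$, replace $\xi$ by $z^l$ on $[i,j]$. If $j=-1$, replace $\xi$ by $z^l$ for all $t\ge i$, and replace $k$ by $l$. The penalty again strictly decreases, which proves the claim.

Consequently $\sum_{t=-q}^{-1}|\xi_t-y_t|\le R\le2(D+1)/N+2$. With $X=(D-1)/N$, Lemma 2 gives $X^2\le9(2X+6)$. Hence $X<21$ and $D\le22N$. ∎

**Proof of Theorem 1.** A $\delta$-solution needs inputs at most $2\pi\delta/\beta_0\le\varepsilon/2$, so it is a reference. The equilibrium is a periodic minimizer of rotation number $0/1$ and is an anchor. Pass through the Farey fractions of order $N$, from $0$ to $M$ and from $0$ to $-M$. At each step, Lemma 1(a) applied to the loop makes every state of the next minimizer an anchor. There are at most $2MN^2$ steps. ∎

**Proof of Proposition 1.** Choose finitely many levels from $e_0$ to $e_1$ such that consecutive sublevel sets are within Hausdorff distance $d=\varepsilon/(L(4+2L))$. Given $x$ in one of these sets, choose $x^\pm$ in the previous one within $d$ of $f^{\pm2}(x)$. By induction, finitely many excursions make $x^\pm$ anchors. Apply Lemma 1(b) to the chain $x^-,f^{-1}(x),x,f(x),x^+$. ∎

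### A.2 Proof of Theorem 2

We find a resonance on the goal side of $\Gamma$ in which $f^q$ behaves like a slow particle in a periodic potential. Visited states will pass the bottom of one potential well in only one direction, and the horizon will be too short to change this.

Fix $0<\gamma<\min(1/4,\eta/3)$ and integers $k>2/\gamma$ and $n>2+4/\gamma$. All asymptotic notation refers to $q\to\infty$ and is uniform over trajectories.

**Step 1: The resonance.** Use the coordinates of (F3), and put $\tau=P'(0)$. After negating both coordinates if necessary, the goal side is $\tau I>0$. For large $q$, set
$$p=\lceil q\omega\rceil+1,\qquad J=q\tau I+q\omega-p .$$
On $\Gamma$ we have $-2<J\le-1$. The annulus $|J|\le6$ has width $O(1/q)$ and misses the goal sets.

In the coordinates $(s,J)$ on this annulus, the remainder in (F3) is $O(q^{1-n})$ in every fixed $C^m$ norm. The integrable part differs from a rigid rotation by $O(1/q)$ in these norms. By the discrete Gronwall inequality, on $|J|\le5$,
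$$f^q(s,J)-(p,0)=(s+\psi_q(J),J)+O(q^{2-n}),\qquad\psi_q(J)=J+O(1/q),$$
again with derivatives. Likewise, inputs and noise contribute $O(q^2\varepsilon)$ over $q$ steps, forward or backward, provided $q^2\varepsilon\to0$.

The map is exact because $\Gamma$ is invariant. So it has a local generating function $\ell(s,s')$ on $|s'-s|\le4$, invariant under adding $(1,1)$. In $C^k$, we have $\ell=\ell_q(s'-s)+O(q^{2-n})$, where $\ell_q(v)\to v^2/2$.

Let $U(s)=-\ell(s,s)+\text{const}$, normalized so that $\min U=0$, and put $\Delta=\max U$. Critical points of $U$ give periodic points of $f$. There are only countably many, so
$$0<\Delta=O(q^{2-n}).$$
Since $U$ is bounded in $C^k$, the Landau–Kolmogorov inequalities give $\|U'\|_\infty,\|U''\|_\infty\le\Delta^{1-\gamma}$ for large $q$. Choose
$$\varepsilon=\Delta^{1+\gamma}.$$
Then $\varepsilon\to0$, $q^2\varepsilon=o(\Delta)$, and $\bar H\le\varepsilon^{-1/2+\eta}\le\Delta^{-1/2+2\gamma}$.

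**Step 2: The slow dynamics.** For a state with $|J|\le3$, let its *velocity* $v=J+o(1)$ be the increment of $s$ under $f^q-(p,0)$. Elsewhere put $v=+\infty$ on the goal side and $v=-\infty$ on the other side.

Sample an admissible trajectory every $q$ steps, subtracting $p$ from $s$ each time. The increments $v_i=s_{i+1}-s_i$ differ from the finite velocities by $o(\Delta)$. This affects none of the estimates below, so we use one symbol for both.

Expand $\partial_2\ell(s_{i-1},s_i)+\partial_1\ell(s_i,s_{i+1})=o(\Delta)$ about $(s_i,s_i)$. With $\mu(s)=-\partial_{12}\ell(s,s)$, which tends to $1$ in $C^1$, we get
$$\mu(s_i)(v_i-v_{i-1})=-U'(s_i)+o(1)(v_i^2+v_{i-1}^2)+o(\Delta). \tag{6}$$
Call $|v|\le20\sqrt\Delta$ the *band*. Suppose one of two consecutive velocities is in the band, or that they have opposite signs. Both samples then have $|J|\le3$, since $J$ changes by $o(1)$ over $q$ steps. Equation (6) gives
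$$|v_i-v_{i-1}|\le2\Delta^{1-\gamma}. \tag{7}$$

Put $E_i=\frac12\mu(s_i)v_i^2+\frac12(U(s_i)+U(s_{i+1}))$. Within the band, (6) gives
$$\begin{aligned}E_i-E_{i-1}&=\tfrac12(v_i+v_{i-1})\big[\mu(s_i)(v_i-v_{i-1})+U'(s_i)\big]\\&\quad+o(1)|v_{i-1}|^3+O(\Delta^{1-\gamma})(v_i^2+v_{i-1}^2)\\&=o(\Delta)(|v_i|+|v_{i-1}|).\end{aligned}$$
So if $v_i,\dots,v_j$ are in the band and $v_i,\dots,v_{j-1}$ have one sign, then
$$\tfrac12\mu(s_j)v_j^2+U(s_j)=\tfrac12\mu(s_i)v_i^2+U(s_i)+o(\Delta)|s_j-s_i|+O(\Delta^{3/2-\gamma}). \tag{8}$$

**Step 3: A well with steep entrances.** Let $U(s_*)=0$, and let $\bar s$ be the first point to the right of $s_*$ with $U=\Delta/2$. Let $s_+$ maximize $U(s)-\Delta s/10$ on $[s_*,\bar s]$. Let $s_-$ maximize $U(s)+\Delta s/10$ on $[s_*-1,s_+]$.

Comparison with $\bar s$ gives $U(s_+)\ge0.4\Delta$. Comparison with a maximum of $U$ in $[s_*-1,s_*]$ gives $s_-<s_*$ and $U(s_-)\ge0.9\Delta$. By construction,
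$$\begin{aligned}U(s)&\le U(s_-)-\tfrac\Delta{10}(s-s_-)&&\text{on }[s_-,s_+],\\U(s)&\le U(s_+)-\tfrac\Delta{10}(s_+-s)&&\text{on }[s_*,s_+].\end{aligned} \tag{9}$$
Put $r=\Delta^\gamma/10$. On $|s-s_*|\le r$ we have $U\le\Delta/10$, so this interval lies inside $(s_-,s_+)$.

*A sampled trajectory that crosses $s_-$ rightward keeps moving right until it reaches $s_+$ or leaves the band.* Indeed, (9) gives $U'(s_-)\le-\Delta/10$, so $U'\le-\Delta/20$ on $[s_-,s_-+r/2]$. By (6), the velocity increases there. Beyond that interval, as long as the preceding velocities are positive, (8) and (9) give
$$\tfrac12\mu(s_j)v_j^2\ge\big(\tfrac\Delta{10}-o(\Delta)\big)(s_j-s_-)-O(\Delta^{3/2-\gamma})\ge\Delta^{1+\gamma}/400 .$$
Thus $|v_j|>2\Delta^{1-\gamma}$, and (7) prevents a change of sign.

By the same argument, *a sampled trajectory that crosses $s_+$ leftward keeps moving left until it reaches $s_*$ or leaves the band.*

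**Step 4: Two forbidden sets.** With $s$ taken modulo $1$, define
$$\begin{aligned}\mathcal D&=\{|s-s_*|\le r/2,\ -11\sqrt\Delta\le v\le\Delta\},\\\mathcal P&=\{|s-s_*|\le r,\ -12\sqrt\Delta\le v\le\sqrt\Delta\}.\end{aligned}$$

*Claim A. After a sample in $\mathcal D$, the next $\bar H$ samples lie in $\mathcal P$.*

By (7), the velocity changes by at most $2\Delta^{1/2+\gamma}=o(\sqrt\Delta)$ over these samples. The position therefore changes by at most $12\Delta^{2\gamma}=o(r)$.

*Claim B. An infinite sampled trajectory that starts with $v\ge1$ and avoids $\mathcal D$ has $v>-9\sqrt\Delta$ throughout, and avoids $\mathcal P$.*

At a first sample with $v\le-9\sqrt\Delta$, (7) gives $v=-(9+o(1))\sqrt\Delta$. By (7) and (8), the trajectory then makes a full turn with $-10\sqrt\Delta<v<-8\sqrt\Delta$. Its steps are $o(r)$, so it meets $\mathcal D$. Hence no such sample exists.

Now suppose a sample lies in $\mathcal P$. Lift $s$ to $\mathbb R$ and go back to the latest entry into the region $\{s_-<s<s_+,\ v\le10\sqrt\Delta\}$. There are three ways to enter.

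- *From $v>10\sqrt\Delta$.* By (7) and (8), $v>9\sqrt\Delta$ throughout this visit.
- *Rightward across $s_-$.* By Step 3 and (8), $v>0$ and $\frac12\mu v^2\ge(0.8-o(1))\Delta$ wherever $|s-s_*|\le r$. So $v>\sqrt\Delta$ there.
- *Leftward across $s_+$.* By Step 3, the trajectory meets $\mathcal D$.

Each case contradicts our assumptions, which proves Claim B.

**Step 5: Induction over phases.** The set $\mathcal V^0=\mathcal G$ misses $\mathcal P$. Suppose $\mathcal V^{j-1}$ does too. By (P2) and (P1), each state of $\mathcal V^j$ starts an admissible trajectory that lies in $\mathcal V^{j-1}$ at all times from $\bar H$ on, including time $q\bar H$. By Claim A, $\mathcal V^j$ misses $\mathcal D$.

Given $x\in\mathcal V^j$, take the trajectory from (P1), and sample it so that $x$ is a sample. The first sample comes fewer than $q$ steps after a state of $\mathcal G$, so it has $v\ge1$. By Claim B, $x\notin\mathcal P$ and $v(x)>-9\sqrt\Delta$. This completes the induction. Since $v\le-1+o(1)$ on and beyond $\Gamma$, the theorem follows. ∎

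### A.3 Proof of Theorem 3

The origin is elliptic, with rotation angle $\omega_0\in(0,\pi/3)$ given by $2-2\cos\omega_0=K$. At amplitude $A$, the formal rotation angle satisfies $2-2\cos\omega=K(1-A^2/8)+O(A^4)$. So the first Birkhoff coefficient is nonzero and (F4) applies. In particular, the origin is stable in both time directions.

Let $\alpha$ be the polar angle of $(a,b)$. For $b\ne0$, the vector $f(a,b)$ has slope $2-a/b-K\sin(b)/b$. The function $\sin(b)/b$ has negative derivative on $(0,4]$. Hence, on $|b|\le4$,
$$\text{the radial derivative of }\alpha\circ f\text{ is nonnegative, and vanishes only where }b=0. \tag{10}$$

Fix a curve $\Gamma$ from (F4) in the unit ball. Use coordinates near $\Gamma$ in which $s$ is constant on rays and conjugates $f|_\Gamma$ to a rotation. Then $P'(0)$ is the mean of $\partial s'/\partial I$ over $\Gamma$, which is nonzero by (10). So $\Gamma$ is a KAM curve. Choose $r_1$ so that the closed ball of radius $r_1$ lies inside $\Gamma$.

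**Proof of (c).** The trajectory must cross the annulus $|I|\le\varepsilon^{1/n}$ around $\Gamma$. By (F3), each step there changes $I$ by $O(\varepsilon)$. The crossing takes at least $c_n\varepsilon^{-1+1/n}$ steps, and $n$ is arbitrary.

**Proof of (b).** By Theorem 2 and part (a), it suffices to show that $f$ has countably many periodic points. Fix $p$ and $q$. Let $Z\subset\mathbb C^q$ be the analytic set of complex solutions of
$$\theta_{t+1}-2\theta_t+\theta_{t-1}+K\sin\theta_t=0,\qquad\theta_{t+q}=\theta_t+2\pi p .$$
On $Z$ we have $\sinh|\operatorname{Im}\theta_t|\le|\sin\theta_t|=O(1+\|\theta\|)$. Thus $\|\operatorname{Im}\theta\|=O(\log(2+\|\theta\|))$, and $\exp(-\sum_{t=1}^q\theta_t^2)$ tends to zero at infinity on $Z$.

The modulus of this function attains a positive maximum on each irreducible component of $Z$. By the maximum principle, the function is constant on that component. The component is therefore compact, and so is a single point. Hence $Z$ is countable.

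**Proof of (a).** The hanging state is not an action minimizer in the angle $\theta$, so Theorem 1 does not apply. We use rotation about the origin instead.

*Step 1: Twist coordinates.* Put $\rho(a,b)=(a^2/100+b^2/16)^{1/2}$. By stability, choose $\rho_1>0$ so that free orbits through $\{\rho\le\rho_1\}$ stay within $r_0/2$ of the origin in both time directions. Choose $\rho_0\in(0,\rho_1)$ with $f(\{\rho\le\rho_0\})\subset\{\rho<\rho_1/2\}$. Let $\Omega=\{\rho_0\le\rho\le1\}$. Note that $[-\pi,\pi]^2\subset\{\rho<1\}$.

The boundary curves of $\Omega$ are transverse to rays. So are their images. Indeed, at the point $f(a,b)$, the derivative of $\frac12\rho^2\circ f^{-1}$ along the radial vector field is
$$\rho^2+Ka(\sin b-b\cos b)/100\ \ge\ (1-0.8K)\rho^2>0 .$$

To make (10) strict, use the angle $s=(\alpha-\kappa a^2)/2\pi$ with $\kappa>0$ small. Write
$$d(s\circ f)\wedge ds=(T_0+\kappa T_1+\kappa^2T_2)\,da\wedge db .$$
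By (10), $T_0\ge0$ on $\Omega$, with equality only at $b=0$. At those points $d(a^2\circ f)=2b\,db=0$, and $d(\alpha\circ f)$ is a positive multiple of $d\alpha$. It follows that $T_1>0$ there. By compactness, the whole coefficient is positive on $\Omega$ for small $\kappa$.

For small $\kappa$, the level curves of $s$ also foliate a round annulus containing $\Omega\cup f(\Omega)$ in its interior, and they are transverse to the four boundary curves. Integrating area along them gives a coordinate $I$ with $dI\wedge ds=da\wedge db$.

The map $f$ preserves the area enclosed by loops. So on $\Omega$ we have $I'\,ds'-I\,ds=dh$, where $h$ is invariant under adding $(1,1)$ and $\partial_{12}h<0$. The function $h$ is defined on a strip $g_0(s)\le s'\le g_1(s)$. By transversality, $g_0$ and $g_1$ are increasing diffeomorphisms.

We extend $h$ in the standard way (cf. [16]). Extend $\partial_{12}h$ to a smooth function on $\mathbb R^2$, invariant under adding $(1,1)$, with values in a compact subset of $(-\infty,0)$. Recover $\partial_1h$ and $\partial_2h$ by integrating it vertically and horizontally from the curve $s'=g_0(s)$. Each such line meets the strip in an interval ending on this curve, so $h$ is unchanged on the strip. We obtain a generating function whose twist map $F$ of the cylinder equals $f$ on $\Omega$.

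*Step 2: Expanding outward.* We divide the cylinder into three parts.

- A point is *inner* if it lies below $\Omega$, or in $\Omega$ with $\rho\le\rho_1$.
- A point is *middle* if it lies in $\Omega\cap(-\pi,\pi)^2$ and has $\rho>\rho_1$.
- All other points are *outer*.

A $\delta$-solution gives points $\zeta_t=(s_t,-\partial_1h(s_t,s_{t+1}))$, and $\zeta_{t+1}$ differs from $F(\zeta_t)$ by at most $\delta$ in the coordinate $I$. Take $N=\lceil C_1\varepsilon^{-1/2}\rceil$, with $C_1$ so large that each such step from a point of $\Omega$ is a chain step for (3). For small $\varepsilon$, two further facts hold:

- The successor of a point below $\Omega$ is inner.
- States with $\rho\le\rho_1$, and states one chain step before or after them, are anchors from the start.

Fix an integer $M$, independent of $\varepsilon$, so large that minimizers of rotation number $-M$ lie below $\Omega$ and those of rotation number $M$ lie above it. Choose periodic minimizers $y^{(0)},y^{(1)},\dots$ for the $O(N^2)$ Farey fractions of order $N$ in $[-M,M]$, in increasing order. Let $\Lambda_i$ be the loop from $y^{(i-1)}$ through $y^{(i)}$.

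Suppose all middle points of $y^{(i-1)}$ are anchors and $\Lambda_i$ has no outer point. Each middle point of $\Lambda_i$ lies on a chain whose ends are inner points or ends of $\Lambda_i$, and hence anchors. If the point is within one step of an end, it is already an anchor. Otherwise Lemma 1(b) makes it one. So $O(N)$ excursions make all middle points of $y^{(i)}$ anchors.

Reversing time and negating the angles sends references of (3) to references. On states it acts by $\iota(a,b)=(-b,-a)$, which preserves balls about the origin. We track the mirror image of each reference as well. Then $\iota\zeta$ is an anchor for each anchor $\zeta$ used above.

*Step 3: Reaching the top.* The last minimizer is outer, so there is a first loop $\Lambda_i$ with an outer point. Take the part of $\Lambda_i$ that ends at its first outer point and begins at the last inner point before that. If there is no such inner point, begin at the start of $\Lambda_i$. This is a chain $\zeta_0,\dots,\zeta_n$ with $2\le n\le64N$. Both $\zeta_0$ and $\iota\zeta_0$ are anchors, and $\zeta_n\notin(-\pi,\pi)^2$.

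The free orbit of $\zeta_0$ stays in $(-\pi,\pi)^2$. Either $\zeta_0$ is inner, or its orbit follows $y^{(i-1)}$ until it meets an inner point, if it ever does. From an inner point on, the orbit remains near the origin.

By Lemma 1(b), a reference from $\zeta_0$ has $|\theta_m|\ge\pi$ for some $1\le m\le n$. Scale its inputs by a factor in $[0,1]$. By the intermediate value theorem, some factor gives $\theta_m=\pm\pi$. Continue that trajectory by reflection:
$$\theta_{m+i}=2\theta_m-\theta_{m-i},\qquad1\le i\le m+1 .$$
The input required at time $m$ is zero, and the later inputs are the negatives of earlier ones. The result is a reference of length at most $129N$. It passes through the upright orientation and ends at $\iota\zeta_0$ modulo $(2\pi,2\pi)$. Lemma 1(a) adds it to the safe set.

The run uses $O(N^3)=O(\varepsilon^{-3/2})$ excursions, and any horizon $H'\ge129N$ suffices. ∎
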